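Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Tolerances That Prevent Jamming of a Least-Distance Programming Procedure under Linear Constraints

**Abstract.** We study a form of the Bazaraa–Goode procedure in which iteration $k$ uses only the inequalities with slack at most $w_k$, where $\{w_k\}$ is a prescribed nonincreasing sequence. We show that all accumulation points are Kuhn–Tucker points, for every linearly constrained problem with an objective of class $C^s$, $1\le s\le\infty$, if and only if $\sum w_k^{1/\min\{s,3\}}=\infty$. Thus smoothness permits smaller tolerances up to the third derivative, and not beyond it.

**Key Words.** Linear constraints, near-binding constraints, jamming, smoothness, pseudoconvex functions, global convergence.

## 1. Introduction

Let $f\in C^1(\mathbb R^n)$. We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{subject to } Ax=a,\ \ Bx\le b.$$

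Its feasible set is $R$ and its solution set is $R^*$. The rows of $B$ are $B_1,\dots,B_m$, and $\sigma_i(x)=b_i-B_ix$ is the $i$th slack.

Bazaraa and Goode (Ref. 1) solve (P) by projecting the negative gradient on a polyhedron formed from the near-binding constraints. Xue (Ref. 2) proved that their iterates converge to a solution when $f$ is pseudoconvex and $R^*\ne\emptyset$. His basic inequality holds whichever constraints are called near-binding. That choice matters only in showing that the limit is a Kuhn–Tucker point. We therefore ask how fast the tolerance defining "near" may tend to zero.

All results refer to the following form of the procedure. Fix $\underline e\in(0,1]$, tolerances $w_1\ge w_2\ge\dots\ge0$, and $x_1\in R$.

*Step 1.* Put $g_k=\nabla f(x_k)$ and $I_k=\{i\mid\sigma_i(x_k)\le w_k\}$. Let $d_k$ minimize $\|d+g_k\|$ subject to $Ad=0$ and $B_id\le\sigma_i(x_k)$, $i\in I_k$. Stop if $d_k=0$.

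*Step 2.* Let $\lambda_k=\max\{\lambda\le1\mid x_k+\lambda d_k\in R\}$, and choose any stepsize estimate $e_k\in[\underline e,1]$. Put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the first of the numbers $2^{-j}\min\{e_k,\lambda_k\}$, $j\ge0$, that satisfies

$$f(x_k+td_k)\le f(x_k)+\tfrac13t\,g_k^Td_k.\tag{1}$$

We prove that the condition

$$\sum_{k=1}^\infty w_k^{1/r}=\infty,\qquad r=\min\{s,3\},\tag{2}$$

is necessary and sufficient for all accumulation points to be Kuhn–Tucker points in all problems with $f\in C^s$. It is also necessary and sufficient for Xue's convergence theorem for pseudoconvex functions to hold in that class. For example, $w_k=k^{-3}$ works for every $C^3$ objective, whereas $w_k=k^{-q}$ with $q>3$ fails for some polynomial that is strongly convex on $R$.

Wolfe (Ref. 3) showed that using only the binding constraints can cause jamming, that is, convergence to a point that is not a Kuhn–Tucker point. The usual remedies adjust the constraint set according to the progress of the method; see Zoutendijk (Ref. 4) and Du and Zhang (Ref. 5). Langlois, Onwunta, and Darbon (Ref. 6) analyze infinite strings of boundary-limited steps in convex quadratic programming.

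For prescribed tolerances, the standard argument observes that a boundary-limited step satisfies $t_k\ge cw_k$. This gives the sufficiency of $\sum w_k=\infty$, which we do not claim as new. We know of no earlier improvement of this condition by smoothness. Our main estimate shows that, on average, $w_k$ can be replaced by $w_k^{1/r}$.

**Remark 1.1.** We assume neither linear independence of the constraints nor boundedness of $R$. For noninteger $s$, membership in $C^s$ means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder continuous on $\mathbb R^n$ with exponent $s-\lfloor s\rfloor$.

## 2. Convergence Properties under Shrinking Tolerances

The letters $c$ and $C$ denote positive constants that may change from line to line. Through Lemma 2.3, they depend only on $A$ and $B$.

For $I\subset\{1,\dots,m\}$ and $z\in\mathbb R^m_+$, let $P_I(p;z)$ be the projection of $p$ on $\{d\mid Ad=0,\ B_id\le z_i,\ i\in I\}$. Put $P_Ip=P_I(p;0)$. By the optimality conditions, the graph of $(p,z)\mapsto P_I(p;z)$ is a finite union of polyhedral cones. This map is therefore piecewise linear and Lipschitz, as is well known (see Ref. 7). Hence, with empty maxima read as zero,

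$$\|P_I(p;z)-P_Ip\|\le C\max_{i\in I}z_i,\tag{3}$$

$$\|P_Ip-P_Jp\|\le C\max_{i\in J}\,(B_iP_Ip)_+,\qquad I\subset J.\tag{4}$$

Here (4) follows from (3), because $P_Ip=P_J(p;z)$ for $z_i=(B_iP_Ip)_+$.

Let $\Pi_J$ be the orthogonal projection on the span of the rows of $A$ and the rows $B_i$, $i\in J$. Cover $\mathbb R^n$ by finitely many polyhedral cones, called *cells*, with the following two properties on each cell:

- every $P_I$ is linear;
- every coordinate of every map $P_I-P_J$ and $\Pi_JP_I$ is either nonnegative throughout or nonpositive throughout.

Such a cover is obtained by intersecting the linearity cones and cutting them by hyperplanes. For each cell $Z$, fix finitely many generators $q_l$, and put

$$\psi=\sum_lq_l,\qquad S(I)=\{i\in I\mid B_iP_I\psi=0\}.$$

**Lemma 2.1.** Let $Z$ be a cell and $p\in Z$. Then:

(i) $B_iP_Ip=0$ for $i\in S(I)$;

(ii) if $J\supset S(I)$, then either $\|P_J\psi\|<\|P_I\psi\|$, or $P_J=P_I$ on $Z$;

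(iii) if $J\supset I$, then $(\Pi_J\psi)^TP_Ip\ge c\|\Pi_JP_Ip\|$.

**Proof.** A linear function that has one sign on $Z$ and vanishes at $\psi$ vanishes on $Z$. This gives (i).

Dropping inactive constraints gives $P_I\psi=P_{S(I)}\psi$. If $J\supset S(I)$, the cone defining $P_J$ lies in the cone defining $P_{S(I)}$. Every projection $P$ on a closed convex cone satisfies $\|P\psi\|^2=\|\psi\|^2-\|\psi-P\psi\|^2$. Thus $\|P_J\psi\|\le\|P_I\psi\|$, and equality forces $P_J\psi=P_I\psi$. In that case, each coordinate of $P_I-P_J$ vanishes on $Z$. This proves (ii).

For (iii), put $\Lambda=\Pi_JP_I$ and write $p=\sum\alpha_lq_l$ with $\alpha_l\ge0$. The vector $\psi-P_I\psi$ is a combination of the rows of $A$ and the rows $B_i$, $i\in S(I)$. It is therefore fixed by $\Pi_J$ and, by (i), orthogonal to $P_Ip$. Since the vectors $\Lambda q_l$ lie in one orthant,

$$(\Pi_J\psi)^TP_Ip=(\Lambda\psi)^T\Lambda p\ge\sum_l\alpha_l\|\Lambda q_l\|^2\ge c\|\Lambda p\|,$$

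where $c$ is a positive lower bound for the finitely many nonzero numbers $\|\Lambda q_l\|$. □

**Definition 2.1.** Let $w,\eta>0$. A *$(w,\eta)$-chain of length $N$* consists of points $x_0,\dots,x_N\in R$, index sets $I_0,\dots,I_{N-1}$, and vectors $p_0,\dots,p_{N-1}$ in a single cell, such that, for $0\le j<N$,

$$\sigma_i(x_j)\le w\quad(i\in I_j),\qquad\|x_{j+1}-x_j-P_{I_j}p_j\|\le\eta w.$$

Its *support* is $\bigcup_jI_j$. It *zigzags* if, for each $j<N-1$, some $i\in I_{j+1}$ satisfies $B_i(x_{j+1}-x_j)\ge w/2$. A *subchain* consists of consecutive steps.

**Lemma 2.2.** For each $\ell\ge1$ there is $M=M(A,B,\ell)$ with the following property. Every $(w,1)$-chain of length $2^m\ell$ has a subchain of length $\ell$, starting at some $x_\nu$, such that:

(i) for one index set $H$, we have $\|x_{j+1}-x_j-P_Hp_j\|\le Mw$ for $\nu\le j<\nu+\ell$;

(ii) $\sigma_i(x_\nu)\le Mw$ for every $i$ in the support of the subchain.

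**Proof.** Define $H_0=I_0$ and $H_{j+1}=I_{j+1}\cup S(H_j)$. Let $W_j$ be the largest of $w$ and the slacks $\sigma_i(x_j)$, $i\in H_j$. Feasibility of $x_{j+1}$ gives $B_i(x_{j+1}-x_j)\le W_j$ for $i\in H_j$, and hence $B_iP_{I_j}p_j\le CW_j$. By (4),

$$\|x_{j+1}-x_j-P_{H_j}p_j\|\le CW_j.\tag{5}$$

Lemma 2.1(i) now gives $W_{j+1}\le CW_j$. Since $W_0=w$, all the errors in (5) are at most $M_1w$, where $M_1$ depends only on $A,B,\ell$.

By Lemma 2.1(ii), the sequence $\|P_{H_j}\psi\|$ is nonincreasing. It takes at most $2^m$ values, so it is constant on some range $\nu\le j<\nu+\ell$. In this range, the maps $P_{H_j}$ agree on the cell. This proves (i), with $H=H_\nu$.

If $i\in I_j$ for a $j$ in this range, then $B_iP_H=B_iP_{H_j}\le0$ on the cell. Therefore

$$\sigma_i(x_\nu)=\sigma_i(x_j)+B_i(x_j-x_\nu)\le w+\ell\|B_i\|M_1w,$$

which proves (ii). □

**Lemma 2.3.** There are $\eta\in(0,1]$ and an integer $N_0$, depending only on $A$ and $B$, such that every zigzagging $(w,\eta)$-chain has length less than $N_0$.

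**Proof.** Take such a chain, with length $N$ and support $J$. For $j<N-1$, zigzagging gives $\|\Pi_J(x_{j+1}-x_j)\|\ge cw$. By Lemma 2.1(iii), we may fix $\eta$ so small that

$$(\Pi_J\psi)^T(x_{j+1}-x_j)\ge cw,\qquad j<N-1.\tag{6}$$

We bound $N$ by induction on $|J|$. If $J$ is empty, then $N\le1$. Suppose that all zigzagging $(w,\eta)$-chains with fewer than $|J|$ indices in their support have length less than $\ell$. Then every subchain of length $\ell$ has support $J$.

We may assume $N\ge2^{m+1}\ell$. Apply Lemma 2.2(ii) to the first and the last $2^m\ell$ steps. We obtain $\nu<2^m\ell$ and $N-2^m\ell\le\nu'<N$ such that all slacks indexed by $J$ lie in $[0,Mw]$ at both $x_\nu$ and $x_{\nu'}$. Since $A(x_{\nu'}-x_\nu)=0$, it follows that

$$\|\Pi_J(x_{\nu'}-x_\nu)\|\le CMw.$$

Summing (6) gives $\nu'-\nu\le CM$. Hence $N\le2^{m+1}\ell+CM$. □

We return to the algorithm. Since $d=0$ is feasible in Step 1,

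$$\|d_k\|^2\le-g_k^Td_k,\qquad\|d_k\|\le\|g_k\|.\tag{7}$$

Call iteration $k$ *blocked* if $t_k=\lambda_k<1$. In that case, some constraint $i$ is binding at $x_{k+1}$ and violated at $x_k+d_k$. It cannot belong to $I_k$, so

$$i\in I_{k+1},\qquad B_i(x_{k+1}-x_k)>w_k.\tag{8}$$

The next theorem is the main estimate.

**Theorem 2.1.** Let $1\le r\le3$, let $f\in C^r$, and let $D\subset R$ be compact and convex. There are an integer $N$ and a number $c>0$, independent of the tolerances, with the following property. If iterations $k,\dots,k+N-1$ are blocked, $x_k,\dots,x_{k+N}\in D$, and $w_{k+N}\ge w_k/2$, then

$$t_k+\dots+t_{k+N-1}\ge c\,w_k^{1/r}.\tag{9}$$

**Proof.** Let $Q$ be the number of cells. Put $\ell=QN_0+1$ and $N=2^m\ell$. Write $T$ for the sum in (9) and $w$ for $w_k$; we may assume $w>0$. By (7) and (8), $w\le CT$. This settles the case $r=1$. It also allows us to assume $T\le T_0$, for any fixed $T_0\in(0,1]$.

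The iterates in question are within $CT$ of one another. By (3),

$$\|x_{j+1}-x_j-P_{I_j}(-t_jg_j)\|\le CTw.\tag{10}$$

We claim that, for some cell $Z$ and some $N_0$ consecutive indices $j$ among these iterations,

$$\operatorname{dist}(-g_j,Z)\le C(T^{r-1}+w).\tag{11}$$

If $r\le2$, any cell containing $-g_k$ will do.

Let $r>2$. With $p_j=-t_jg_k$, the iterations form a $(w',1)$-chain, where $w'=C(w+T^2)$. Lemma 2.2(i) supplies an index $\nu$ and a vector $d=P_H(-g_k)$ such that

$$x_j=x_\nu+\theta_jd+O(w+T^2),\qquad\theta_j=\sum_{i=\nu}^{j-1}t_i,$$

for $\nu\le j<\nu+\ell$. Taylor's formula yields

$$g_j=g_\nu+\theta_j\nabla^2f(x_\nu)d+O(w+T^{r-1}).$$

Two of the $Q+1$ vectors $-g_{\nu+iN_0}$, $0\le i\le Q$, lie in the same cell. Since $\theta_j$ increases, every intermediate $-g_j$ is within $O(w+T^{r-1})$ of the segment joining them. Cells are convex, so (11) follows.

For the indices in (11), now let $p_j$ be the point of $Z$ nearest to $-t_jg_j$. By (10),

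$$\|x_{j+1}-x_j-P_{I_j}p_j\|\le C(T^r+Tw).$$

If the right side were at most $\eta w$, then by (8) we would have a zigzagging $(w,\eta)$-chain of length $N_0$. Lemma 2.3 therefore gives $\eta w<C(T^r+Tw)$. Taking $T_0\le\eta/(2C)$ proves (9). □

**Theorem 2.2.** Suppose that $f\in C^s$, $1\le s\le\infty$, and that (2) holds. Then the algorithm either stops at a Kuhn–Tucker point or generates an infinite sequence all of whose accumulation points are Kuhn–Tucker points.

**Proof.** For $x\in R$, let $x+\delta(x)$ be the projection of $x-\nabla f(x)$ on $R$, and put $\pi(x)=\|\delta(x)\|$. The function $\pi$ is continuous and vanishes exactly at the Kuhn–Tucker points. The vector $\delta(x_k)$ is feasible in Step 1, and $g_k^T\delta(x_k)\le-\pi(x_k)^2$. Optimality of $d_k$ gives

$$-g_k^Td_k\ge\tfrac12\pi(x_k)^2+\tfrac12\|d_k\|^2.\tag{12}$$

This proves the assertion about stopping. With (1), it also gives

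$$f(x_k)-f(x_{k+1})\ge\max\left\{\tfrac16t_k\pi(x_k)^2,\ \tfrac13\pi(x_k)\|x_{k+1}-x_k\|\right\}.\tag{13}$$

Suppose that $\bar x$ is an accumulation point with $\pi(\bar x)>0$. Choose $\rho,\pi_0>0$ such that $\pi\ge\pi_0$ on $D=\{x\in R\mid\|x-\bar x\|\le2\rho\}$. Since $f(x_k)\downarrow f(\bar x)$, some iterate satisfies

$$\|x_k-\bar x\|<\rho,\qquad f(x_k)-f(\bar x)<\pi_0\rho/3.$$

By (13) and induction, all later iterates lie in $D$, and $\sum t_k<\infty$.

By (7), (12), and uniform continuity of $\nabla f$ on bounded sets, there is $\bar t>0$ such that (1) holds for $x_k\in D$ and $t\le\bar t$. Thus every such iteration that is not blocked has $t_k\ge\min\{\underline e,\bar t/2\}$. Since $t_k\to0$, all sufficiently late iterations are blocked.

Divide them into consecutive groups of $N$, starting at indices $k_1,k_2,\dots$. Over the groups with $w_{k_{i+1}}<w_{k_i}/2$, the sum of $w_{k_i}^{1/r}$ is at most $w_1^{1/r}/(1-2^{-1/r})$. Over the other groups, it is at most $C\sum t_k$, by Theorem 2.1. Since the tolerances are nonincreasing, $\sum w_k^{1/r}<\infty$. This contradicts (2). □

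**Corollary 2.1.** Suppose, in addition, that $f$ is pseudoconvex on $R$ and $R^*\ne\emptyset$. Then the algorithm stops at, or converges to, a point of $R^*$.

**Proof.** We repeat Xue's argument (Ref. 2). For $x\in R$, the projection inequality is $(d_k+g_k)^T(x_k+d_k-x)\le0$. Together with (1) and $t_k\le1$, it gives

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+6[f(x_k)-f(x_{k+1})]-2t_kg_k^T(x_k-x).$$

For $x\in R^*$, we have $g_k^T(x_k-x)\ge0$, and the bracketed terms are summable. So an infinite sequence of iterates is bounded. By Theorem 2.2 and pseudoconvexity, it has an accumulation point $\bar x\in R^*$. Taking $x=\bar x$ proves convergence. □

## 3. Jamming Properties under Shrinking Tolerances

We now prove that (2) is necessary. As in Wolfe's example, the iterates will alternate between two faces. In this section $n\ge3$, and $u,v$ denote the last two coordinates.

**Definition 3.1.** A *bouncing orbit* of $f$ is a sequence $x_k\to\bar x$, defined for all large $k$, such that the first component of $\nabla f(\bar x)$ is nonzero and

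$$x_{k+1}=x_k-t_k\nabla f(x_k),\qquad0<t_k\to0,$$

$$|u_k|=v_k>0,\qquad u_ku_{k+1}<0,\qquad v_k=O(v_{k+1}).$$

**Lemma 3.1.** Suppose that $f$ has a bouncing orbit with $w_k=O(v_k)$. Let $R_0$ be the intersection of $\{|u|\le v\}$ with any closed cube centered at $\bar x$. For large $\Lambda$, the algorithm for minimizing $\Lambda^2f(x/\Lambda)$ on $\Lambda R_0$ jams from a suitable starting point, whatever the choice of $e_k\in[\underline e,1]$.

**Proof.** Along the orbit,

$$f(x_{k+1})-f(x_k)=-(1+o(1))\,t_k\|\nabla f(x_k)\|^2.$$

Discard finitely many terms and renumber from $1$. We may then assume that $t_k<\underline e$, that (1) holds for $t=t_k$ and $d_k=-\nabla f(x_k)$, and that the orbit lies in the concentric cube of half the size. The relation $w_k=O(v_k)$ is preserved, since $v_k=O(v_{k+1})$.

Dilation preserves $t_k$ and multiplies all slacks by $\Lambda$. For large $\Lambda$, the set $I_k$ therefore contains only the binding one of the two constraints $\pm u\le v$. The negative gradient points to the feasible side of that constraint, so it equals $d_k$. It reaches the other face at the next orbit point. Thus $\lambda_k=t_k$, and Step 2 accepts this step.

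No constraint binding at the limit involves the first coordinate. Hence the limit is not a Kuhn–Tucker point. □

The next lemma explains why derivatives beyond the third do not help. The gradient flow of $\xi^2/2+\zeta^2$ preserves the parabola $\zeta=\xi^2$, but a discrete step of size $t$ leaves it by an amount of order $t^2$. We use this error to drive the coordinate $u$, which then oscillates with amplitude of order $t^3$.

**Lemma 3.2.** Let $h\in C^\infty(\mathbb R)$ satisfy $h(0)=h'(0)=0$, and let $h(\tau)>0$ and $h'(\tau)\ge0$ for small $\tau>0$. For $x=(\tau,\zeta,u,v)$, put

$$\xi=1+\tau,\qquad\phi=\xi^2-\zeta+\int_0^\tau h,\qquad\alpha(\tau)=h(\tau)^3/100,$$

$$f(x)=\tfrac12\xi^2+\zeta^2+3(u^2+v^2)+u\phi+v\alpha'(\tau).\tag{14}$$

Then $f$ is strongly convex near $\bar x=(0,1,0,0)$. It has a bouncing orbit converging to $\bar x$, with $\tau_k\downarrow0$ and

$$v_k\ge h(\tau_k)^3/200,\qquad\int_{\tau_k}^{\tau_1}\frac{d\tau}{h(\tau)}\le3k.\tag{15}$$

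**Proof.** The quadratic form of $\nabla^2f(\bar x)$, evaluated at $(z_1,\dots,z_4)$, is

$$(z_1+2z_3)^2+2(z_2-z_3/2)^2+\tfrac32z_3^2+6z_4^2.$$

This proves the first assertion.

We construct the orbit backward. We shall choose a large $\kappa$ and then a small $\tau_0$ with $e^{\kappa\tau_0}\le3/2$. Call $x$ *admissible* if

$$0<\tau\le\tau_0,\quad|u|=v,\quad|\phi|\le\frac{h(\tau)^2}{8},\quad\tfrac34e^{-\kappa\tau}\le\frac{v}{\alpha(\tau)}\le\tfrac43e^{\kappa\tau}.\tag{16}$$

In particular, $1/2\le v/\alpha(\tau)\le2$. Below, the $o$-terms are uniform as $\tau_0\to0$, and the $O$-constants do not depend on $\kappa$ or $\tau_0$.

Let $x^+$ be admissible, with $\tau^+\le\tau_0/2$, and put $h_+=h(\tau^+)$. For $t\in[h_+/2,2h_+]$, the contraction principle gives a solution $x$ of

$$x^+=x-t\nabla f(x)$$

that is continuous in $t$ and satisfies $x-x^+=O(h_+)$. We have $\tau-\tau^+=(1+o(1))t$. Since $h'(0)=0$, also $\tau\le2\tau^+$, and $h=(1+o(1))h_+$ on $[\tau^+,\tau]$.

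The last two components of the equation are

$$(1-6t)u=u^++t\phi,\qquad(1-6t)v=v^++t\alpha'(\tau).\tag{17}$$

As $\phi=O(h_+)$, they give $u,v=O(h_+^2)$. The first two components are then

$$\xi^+=(1-t)\xi+O(h_+^3),\qquad\zeta^+=(1-2t)\zeta+O(h_+^3).$$

Moreover, $\int_0^\tau h=o(h_+)$ and $\int_{\tau^+}^\tau h=th_++o(h_+^2)$. Consequently,

$$(1-2t)\phi=\phi^++t(h_+-t)+o(h_+^2).$$

Thus $\phi>h_+^2/10$ at $t=h_+/2$, and $\phi<-h_+^2$ at $t=2h_+$. On the whole interval,

$$0<2v^+/t+\alpha'(\tau)\le(0.08+o(1))h_+^2<h_+^2/10.$$

By the intermediate value theorem, we can choose $t$ so that

$$\phi=-\operatorname{sgn}(u^+)\,[2v^+/t+\alpha'(\tau)].$$

For this $t$, we have $|\phi|\le h(\tau)^2/8$, and (17) gives $u=-\operatorname{sgn}(u^+)v$.

It remains to check the last condition in (16). We have $\alpha'=3h^2h'/100$, and $h'$ varies by $O(t)$ on $[\tau^+,\tau]$. The mean value theorem therefore gives

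$$t\alpha'(\tau)=(1+o(1))[\alpha(\tau)-\alpha(\tau^+)]+O(th_+^3).$$

Since $v^+\ge h_+^3/200$, it follows from (17) that

$$v=(1+O(t))\,v^++(1+o(1))[\alpha(\tau)-\alpha(\tau^+)].$$

For large $\kappa$ and small $\tau_0$, the first coefficient lies between $e^{-\kappa(\tau-\tau^+)}$ and $e^{\kappa(\tau-\tau^+)}$, and the second lies in $[3/4,4/3]$. The bracket is nonnegative, so $x$ is admissible. We also have

$$h_+/3\le\tau-\tau^+\le3h_+,\qquad h(\tau)\le2h_+.\tag{18}$$

Now start with $\tau=2^{-j}\tau_0$, $u=v=\alpha(\tau)$, and $\phi=0$. Take backward steps until $\tau>\tau_0/2$. The number of steps is finite by (18), and it is at least $j-1$. Read each resulting sequence forward. Its $k$th point has $\tau\ge2^{-k}\tau_0$, so it lies in a compact set of admissible points independent of $j$.

A diagonal subsequence, as $j\to\infty$, gives an infinite admissible orbit. Along it, the signs of $u_k$ alternate, $h(\tau_{k+1})/2\le t_k\le2h(\tau_{k+1})$, and (18) holds. By (18), $\tau_k\downarrow0$. Relations (16) and (18) give $x_k\to\bar x$, $v_k=O(v_{k+1})$, and (15). Finally, $\nabla f(\bar x)=(1,2,0,0)$. □

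**Theorem 3.1.** Let $1\le s\le\infty$, and suppose that the nonincreasing sequence $\{w_k\}$ violates (2). Then there are a polytope $R$, a function $f\in C^s$ pseudoconvex on $R$, and a starting point from which the algorithm converges to a point that is not a Kuhn–Tucker point. Moreover:

(i) one can take $n=3$ if $s<3$, and $n=4$ with $f\in C^\infty$ if $s\ge3$;

(ii) one can take $f$ strongly convex on $R$ if $s\ge2$.

**Proof.** By Lemma 3.1, it suffices to construct bouncing orbits with $w_k=O(v_k)$.

We first regularize the tolerances. By Cauchy condensation, there are numbers $c_j\ge2^{-j}(j+1)^{-2}$, $j\ge0$, such that $\sum2^jc_j<\infty$ and $w_{2^j}^{1/r}=o(c_j)$. Put

$$\mu(\theta)=\sum_{j\ge0}c_j(1+2^{-j}\theta)^{-2},\qquad\mu_k=\mu(k).$$

This function is decreasing, log-convex, and integrable on $[0,\infty)$. It is at least $c_j/9$ on $[2^j,2^{j+1}]$. For $\theta\ge2$, $\lambda\ge1$, and integers $p\ge1$, we obtain

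$$w_k=o(\mu_k^r),\qquad\mu(\lambda\theta)\ge\lambda^{-2}\mu(\theta),\tag{19}$$

$$\theta\mu(\theta)\ge c(\log\theta)^{-2},\qquad|\mu^{(p)}(\theta)|\le(p+1)!\,\theta^{-p}\mu(\theta).\tag{20}$$

*Case 1: $s\ge3$.* Define $h$ for small positive arguments by

$$h\Big(\int_\theta^\infty\mu\Big)=\mu(\theta).$$

Under this substitution, $d/d\tau=-\mu^{-1}d/d\theta$. Thus $h'>0$. By induction, $h^{(p)}$ is a linear combination of products $\mu^{1-p}\prod_i(\mu^{(j_i)}/\mu)$ with $\sum_ij_i=p$. By (20),

$$h^{(p)}=O\big(\theta^{-1}(\log\theta)^{2p-2}\big)\to0\qquad(\theta\to\infty).$$

Hence $h$ extends to a $C^\infty$ function on $\mathbb R$ that vanishes for $\tau\le0$.

Apply Lemma 3.2, and write $\tau_k=\int_{\theta_k}^\infty\mu$. The integral bound in (15) gives $\theta_k=O(k)$. By (19), $h(\tau_k)=\mu(\theta_k)\ge c\mu_k$. Therefore $w_k=O(v_k)$.

*Case 2: $1<s<3$.* By (19), we can choose positive $\epsilon_k\to0$ such that $\epsilon_{k+1}\ge\epsilon_k/2$ and $w_k\le v_k:=\epsilon_k\mu_k^s$. Then $v_k=O(v_{k+1})$. Put

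$$y_k=((-1)^kv_k,v_k),\qquad\xi_k=1+\sum_{j\ge k}\mu_j.$$

Let $\chi\in C^\infty(\mathbb R^3)$ equal $1$ near the origin and vanish outside the ball of radius $1/3$. Given vectors $\gamma_k\in\mathbb R^2$ with $\gamma_k=o(\mu_k^{s-1})$, define

$$\beta(\xi,y)=\sum_{k\ge k_0}\chi\Big(\frac{\xi-\xi_k}{\mu_k},\frac{y-y_k}{\mu_k}\Big)\,\gamma_k^T(y-y_k).$$

The terms have disjoint supports, and the derivatives of order $p$ of the $k$th term are $o(\mu_k^{s-p})$. Hence $\beta\in C^s$, and its derivatives of order at most $s$ vanish at $(1,0,0)$. At $(\xi_k,y_k)$, its value is $0$ and its gradient is $(0,\gamma_k)$.

If $s\ge2$, take

$$x_k=(\xi_k,y_k),\qquad t_k=\mu_k/\xi_k,\qquad\gamma_k=(y_k-y_{k+1})/t_k-y_k.$$

These $\gamma_k$ have the required order. The function $f=\|x\|^2/2+\beta$ is strongly convex near $(1,0,0)$, and $\{x_k\}$ is a bouncing orbit.

If $s<2$, take $\tau_k=\xi_k-\|y_k\|^s$ and, for large $k$,

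$$x_k=(\tau_k,y_k),\qquad t_k=\tau_k-\tau_{k+1}=(1+o(1))\mu_k,$$

$$\gamma_k=(y_k-y_{k+1})/t_k-s\|y_k\|^{s-2}y_k=o(\mu_k^{s-1}).$$

Put $G(\xi,y)=\xi-\|y\|^s-\beta(\xi,y)$, with $k_0$ large. Then $\partial_\xi G\ge1/2$. Also, $G$ is concave in $y$. Indeed, on the $k$th support, away from $y=0$, the Hessian of $\|y\|^s$ has eigenvalues at least $s(s-1)\mu_k^{s-2}$, whereas the Hessian of $\beta$ is $o(\mu_k^{s-2})$. Concavity extends across $y=0$ by continuity.

Define $f(\tau,y)$ as the solution $\xi$ of $G(\xi,y)=\tau$. Then $f\in C^s$ and

$$\nabla f=(1,-\nabla_yG)/\partial_\xi G\ne0.$$

The lower level sets $\{(\tau,y)\mid\tau\le G(\xi,y)\}$ are convex. Being quasiconvex on $\mathbb R^3$ with nonvanishing gradient, $f$ is pseudoconvex. Finally, $\nabla f(x_k)=(x_k-x_{k+1})/t_k$, so $\{x_k\}$ is a bouncing orbit.

*Case 3: $s=1$.* Choose $\epsilon_k\downarrow0$ with $\sum\mu_k/\epsilon_k<\infty$, and put $t_k=(\mu_k+\mu_{k+1})/\epsilon_k$. By log-convexity, $(\mu_k-\mu_{k+1})/t_k$ decreases to $0$. Thus there are convex $C^1$ functions $F,E$ on $[0,\infty)$ with

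$$F'(0)=E'(0)=0,\qquad F'(\mu_k)=\epsilon_k,\qquad E'(\mu_k)=(\mu_k-\mu_{k+1})/t_k.$$

The convex $C^1$ function $f(\tau,u,v)=\tau+F(|u|)+E(|v|)$ has the bouncing orbit

$$x_k=\Big(\sum_{j\ge k}t_j,\ (-1)^k\mu_k,\ \mu_k\Big),$$

and $w_k=O(v_k)$ by (19). □

Theorem 2.2, Corollary 2.1, and Theorem 3.1 establish the two equivalences stated in Section 1. For power-law tolerances, the critical exponent is the same even if only polynomials are allowed.

**Corollary 3.1.** Let $w_k=k^{-q}$, $q\ge0$. The algorithm stops at, or converges to, the solution for every polytope $R$, every polynomial strongly convex on $R$, and every starting point if and only if $q\le3$.

**Proof.** Sufficiency follows from Corollary 2.1. If $q>3$, choose an integer $p\ge2$ with $3p/(p-1)\le q$, and take $h(\tau)=\tau^p$. The function (14) is then a polynomial. By (15), $\tau_k\ge ck^{-1/(p-1)}$, and so $v_k\ge ck^{-q}$. Apply Lemma 3.1 with a sufficiently small cube. □

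**Remark 3.1.** The examples use particular starting points; we do not assert jamming from an open set. For $1<s<2$, they are only shown to be pseudoconvex. The exact condition for convex objectives in that range is not determined here.
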